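# Performance-Robustness Tradeoffs with Universal Constants in Adversarially Robust Control and Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that is hardened against an adversary performs worse when the adversary is absent. Lee, Zhang, Hassani and Matni bounded this nominal cost gap in special cases of adversarially robust linear-quadratic control, with upper and lower bounds separated by plant-dependent factors. We prove bounds with universal constants for linear time-invariant controllers.

Consider first state feedback, with the noise and the adversary entering through the same channel. At any penalty level $\gamma$ above the optimal $\mathcal H_\infty$ level $\gamma_\infty$, the gap is at most $4s^2/(1-s)$ times the optimal nominal cost, where $s=\gamma_\infty^2/\gamma^2$. In the worst case over plants, this is tight within a factor of 8 for every $s$. Under a hard power budget $\varepsilon$, the gap is at most $3\gamma_\infty^2\varepsilon$. Neither bound needs controllability, and both rest on an inequality whose constant 3 is optimal.

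For output feedback and state prediction under standard assumptions, we identify the exact $\gamma^{-4}$ coefficient of the gap. We bound the remainder with a universal constant at every level above the optimal $\mathcal H_\infty$ level of the normalized noise channel. The same coefficient governs the hard-budget problem, with constants that are universal when the two channels coincide.

## 1 Introduction

A designer who adds robustness to a linear-quadratic Gaussian (LQG) controller would like to know its price in advance. Lee et al. (2023) made this question precise. In their model, a linear system is driven by white noise and by a causal adversary. The adversary either has an average power budget $\varepsilon$ or pays $\gamma^2$ per unit of power. The price of robustness is the *nominal cost gap*: the excess cost of the optimal robust controller over the LQG controller when only the noise is present.

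Their main tradeoff results, Theorems 3.1 and 3.2, bound this gap under state feedback. Both bounds decay as $\gamma^{-4}$, but their coefficients can be far apart. The upper bound contains the inverse of a controllability gramian, a transient constant to the sixth power, and a factor exponential in the controllability horizon. It also requires $\gamma$ to exceed a threshold that depends on these quantities. The lower bound vanishes whenever the nominal closed-loop matrix is singular. They give related bounds for two special prediction problems. The output feedback tradeoff is studied only numerically, and the hard-budget tradeoff is the subject of a conjecture.

We show that two numbers control the gap: the optimal nominal cost and an optimal $\mathcal H_\infty$ level. Our arguments work with closed-loop transfer functions, which avoids the losses of Riccati perturbation theory and extends to output feedback.

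### 1.1 Contributions

Let $\mathrm{NC}_\star$ be the optimal nominal cost. All controllers are linear time-invariant (LTI) and stabilizing.

**State feedback.** Suppose that the noise and the adversary share a channel, as in Section 3 of Lee et al. (2023). Theorem 3.1 shows that, for every $\gamma>\gamma_\infty$ and every $\varepsilon>0$, the soft- and hard-constrained optimal controllers satisfy, respectively,

$$
\mathrm{Gap}\le \frac{4\gamma_\infty^4}{\gamma^2(\gamma^2-\gamma_\infty^2)}\,\mathrm{NC}_\star,
\qquad
\mathrm{Gap}\le 3\gamma_\infty^2\varepsilon .
$$

Stabilizability and detectability suffice. Theorem 3.2 shows that these bounds cannot be improved by more than factors of 8 and 3. It also shows that the inequality behind them has the best possible constant.

**Output feedback and state prediction.** Here the adversary may enter the state and the measurement through arbitrary matrices. Let $\bar\gamma$ be the optimal $\mathcal H_\infty$ level of the noise channel, normalized as in Section 2. We define a number $\Gamma$ from the nominal design alone. Theorem 4.1 gives the two-sided bound

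$$
\left|\sqrt{\mathrm{Gap}}-\frac{\sqrt\Gamma}{\gamma^2}\right|
\le \frac{C\bar\gamma^4}{\gamma^2(\gamma^2-\bar\gamma^2)}\sqrt{\mathrm{NC}_\star}
\quad(\gamma>\bar\gamma),
\qquad \Gamma\le C\bar\gamma^4\,\mathrm{NC}_\star ,
$$

where $C$ is an absolute constant that we do not optimize.

Theorem 4.2 treats the hard budget. Its constants depend on one ratio, assumed finite, that measures the mismatch between the two channels. This ratio is at most $\sqrt2$ when the channels coincide.

### 1.2 Related Work

The closest works are Lee et al. (2022, 2023), whose objective is related to the mixed problem of Doyle et al. (1994). Their upper bounds use the Riccati perturbation estimates of Mania et al. (2019). Simchowitz and Foster (2020) removed controllability from such estimates, leaving powers of the norm of the Riccati solution.

The best plant-independent estimate we know of comes from operator theory. Kaftal et al. (1992) and Foias and Frazho (1992) constructed interpolants that are nearly optimal in $\mathcal H_2$ and $\mathcal H_\infty$ simultaneously; see Foias et al. (1998, Chapter IV). For the central state feedback controller, their estimate reads $\mathrm{Gap}\le \frac{s}{1-s}\mathrm{NC}_\star$. This has order $\gamma^{-2}$. We obtain the correct order $\gamma^{-4}$, and use their estimate when $s$ is not small.

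Recent work on mixed and distributionally robust control mostly concerns synthesis (Malik et al., 2024; Gramlich et al., 2025; Pai et al., 2026). Other measures of conservatism include the regret of $\mathcal H_\infty$ control (Karapetyan et al., 2022) and the price of distributional robustness (Martin and Belgioioso, 2026). Small-radius expansions of robust optimizers for a fixed problem appear in Bartl et al. (2021). The main point of our expansion is that its remainder is uniform over plants.

We borrow several tools from harmonic analysis. The analytic cutoff in Appendix B is a matrix version of a device of Bourgain (1984), surveyed by Kislyakov (1999). Simultaneous approximation in Schatten norms goes back to Pisier (1992). Our doubling of exponents follows the classical arguments of M. Riesz and Cotlar. Our extremal example uses fractional powers, as do the extremal examples for the Hilbert transform (Pichorides, 1972).

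**Notation:** Transfer functions are functions of the unit delay $\zeta$ on the unit circle, and $\int X$ is the mean of $X$ over the circle. The projection $P_+$ keeps the nonnegative powers of $\zeta$. We call $X$ *causal* if $P_+X=X$, *anticausal* if $X^*$ is causal, and *strictly anticausal* if $P_+X=0$. The stable real-rational functions are denoted by $\mathcal{RH}_\infty$. We write

$$
\langle X,Y\rangle=\operatorname{Re}\int\operatorname{tr}X^*Y,\qquad
\|X\|_p^p=\int\operatorname{tr}(X^*X)^{p/2},
$$

and $\|X\|_\infty$ is the supremum of the spectral norm. The solution of $A^\top PA-P+Q=0$ is $\mathtt{dlyap}(A,Q)$. The letter $C$ denotes absolute constants.

## 2 Adversarially Robust Linear-Quadratic Control

Consider the system

$$
\begin{aligned}
x_{t+1}&=Ax_t+B_0w_t+B_1\delta_t+B_2u_t,\\
z_t&=C_1x_t+D_{12}u_t,\\
y_t&=C_2x_t+D_{20}w_t+D_{21}\delta_t .
\end{aligned}
$$

The noise $w$ is i.i.d. with zero mean and identity covariance. The perturbation $\delta$ depends causally on $w$. In the two control settings below, $\|z_t\|^2=x_t^\top Qx_t+u_t^\top Ru_t$.

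**Assumption 2.1.** One of the following holds.

- *Output feedback.* $(A,B_2)$ is stabilizable, $(A,C_2)$ and $(A,Q^{1/2})$ are detectable, and $R\succ0$. The noise satisfies $B_0B_0^\top\succ0$, $D_{20}D_{20}^\top\succ0$ and $B_0D_{20}^\top=0$.
- *State prediction.* $(A,C_2)$ is detectable, the noise is as above, $B_2=C_1=I$ and $D_{12}=0$. The state is then the prediction error.
- *State feedback.* $y_t=x_t$, $(A,B_2)$ is stabilizable, $(A,Q^{1/2})$ is detectable, and $R\succ0$. The matrix $B_1$ has full column rank, and $B_0=\sigma_wB_1$ with $\sigma_w>0$.

These cases include the settings of all the tradeoff theorems of Lee et al. (2023). In each of them, we can fix a matrix $\Lambda$ with

$$
\begin{bmatrix}B_1\\D_{21}\end{bmatrix}=\begin{bmatrix}B_0\\D_{20}\end{bmatrix}\Lambda .
$$

Every closed loop therefore has the form $z=T(w+\Lambda\delta)$. We assume $\Lambda\ne0$ and rescale $\delta$ so that $\|\Lambda\|=1$. This replaces $\gamma$ by $\gamma/\|\Lambda\|$ and $\varepsilon$ by $\|\Lambda\|^2\varepsilon$. In the state feedback case it gives $\Lambda=I$.

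Let $T_\star$ be the nominally optimal closed loop. By the Youla parametrization and inner-outer factorization (Zhou et al., 1996), the closed loops of stabilizing LTI controllers form the set

$$
\mathcal T=\{T_\star+UZW: Z\in\mathcal{RH}_\infty\},
$$

where $U,W\in\mathcal{RH}_\infty$ satisfy $U^*U=I$ and $WW^*=I$. Under state feedback we may take $W=I$. The map

$$
\Pi X=U\,P_+(U^*XW^*)\,W
$$

is an orthogonal projection, and optimality of $T_\star$ means that $\Pi T_\star=0$. The nominal cost of $T$ is $\|T\|_2^2$. With $\mathrm{NC}_\star=\|T_\star\|_2^2$, the nominal cost gap is

$$
\mathrm{Gap}(T):=\|T\|_2^2-\mathrm{NC}_\star=\|T-T_\star\|_2^2=\|\Pi T\|_2^2. \tag{1}
$$

We exclude the trivial case $\mathrm{NC}_\star=0$, so that

$$
\bar\gamma:=\inf_{T\in\mathcal T}\|T\|_\infty>0 .
$$

Under state feedback, $\bar\gamma$ is the level $\gamma_\infty$ of Lee et al. (2023).

Against an LTI controller, the optimal soft-constrained adversary is a causal filter $\delta=\Delta w$. The hard-constrained cost is obtained by optimizing the penalty (Lee et al., 2023, Proposition 2.2 and Appendix A.3). We take the resulting expressions as definitions:

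$$
\begin{aligned}
f_\gamma(T,\Delta)&=\|T(I+\Lambda\Delta)\|_2^2-\gamma^2\|\Delta\|_2^2,\\
J_\gamma(T)&=\sup_{\Delta\in\mathcal H_2}f_\gamma(T,\Delta),\\
\mathrm{AC}_\varepsilon(T)&=\inf_{\gamma>0}\{J_\gamma(T)+\gamma^2\varepsilon\}.
\end{aligned}
$$

Note that $J_\gamma(T)=\infty$ if $\gamma<\|T\Lambda\|_\infty$. Also,

$$
\mathrm{AC}_\varepsilon(T)\ge\|T(I+\Lambda\Delta)\|_2^2\quad\text{whenever }\|\Delta\|_2^2\le\varepsilon. \tag{2}
$$

## 3 Performance-Robustness Tradeoff Bounds: State Feedback

In this section $\Lambda=W=I$. Fix $\gamma>\gamma_\infty$, and write $\theta=\gamma^{-2}$ and $s=\theta\gamma_\infty^2$.

Let $F_\gamma$ be the central $\mathcal H_\infty$ gain and $T_\gamma$ its closed loop. We use two known facts: $\|T_\gamma\|_\infty<\gamma$ (Başar and Bernhard, 1995, Chapter 3), and $T_\gamma$ minimizes $J_\gamma$ over $\mathcal T$ (Lee et al., 2023, Lemma 2.1). Let $\Delta_\gamma$ be the optimal adversary against $T_\gamma$, and let $\varepsilon_\gamma=\|\Delta_\gamma\|_2^2$ be its power.

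### 3.1 Upper Bound

The main step is the following property of the optimal adversary, proved in Appendix A.1.

**Lemma 3.1.** *Let $T\in\mathcal{RH}_\infty$ satisfy $\|T\|_\infty<\gamma$. Let $\Delta$ maximize $f_\gamma(T,\cdot)$ with $\Lambda=I$, and put $V=I+\Delta$. Then:*

1. *$\gamma^2\Delta=P_+(T^*TV)$, both $V$ and $V^{-1}$ belong to $\mathcal{RH}_\infty$, and $\|V^{-1}\|_\infty\le1$.*
2. *There is a bounded anticausal $Y$ such that $\|T-TVY\|_2^2\le\frac34\|T\Delta\|_2^2$.*

Apply the lemma to $T_\gamma$, with $V=I+\Delta_\gamma$. Since $\|T_\gamma\|_\infty<\gamma$, the maximization defining $J_\gamma$ is strongly concave near $T_\gamma$. The derivative of $J_\gamma$ at $T_\gamma$ in the direction $UZ$ therefore exists and equals $2\langle UZV,T_\gamma V\rangle$. It vanishes by optimality. As $ZV$ ranges over all of $\mathcal{RH}_\infty$, we obtain

$$
\Pi(T_\gamma V)=0. \tag{3}
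$$

Thus $U^*T_\gamma V$ is strictly anticausal, and so is $U^*T_\gamma VY$. By (1),

$$
\mathrm{Gap}(T_\gamma)=\|\Pi(T_\gamma-T_\gamma VY)\|_2^2\le\tfrac34\|T_\gamma\Delta_\gamma\|_2^2 .
$$

Equation (3) also gives $\Pi(T_\gamma\Delta_\gamma)=-\Pi T_\gamma$, so

$$
\|T_\gamma\Delta_\gamma\|_2^2=\mathrm{Gap}(T_\gamma)+D_\gamma,
\qquad D_\gamma:=\|(I-\Pi)(T_\gamma\Delta_\gamma)\|_2^2 . \tag{4}
$$

Combining the last two displays gives $\mathrm{Gap}(T_\gamma)\le3D_\gamma$.

The function $(I-\Pi)(T\Delta_\gamma)$ is the same for every $T\in\mathcal T$. We may therefore estimate $D_\gamma$ using a nearly $\mathcal H_\infty$-optimal controller, however large $\|T_\gamma\|_\infty$ may be. This leads to the following theorem, whose proof is completed in Appendix A.2.

**Theorem 3.1.** *In the state feedback case of Assumption 2.1, the following hold.*

1. *For every $\gamma>\gamma_\infty$, we have $D_\gamma=\mathrm{NC}_\star+\gamma^2\varepsilon_\gamma-J_\gamma(T_\gamma)$ and*
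$$
\mathrm{Gap}(T_\gamma)\le3D_\gamma\le3\gamma_\infty^2\varepsilon_\gamma
\le3\left(\frac{\gamma_\infty^2}{\gamma^2-\gamma_\infty^2}\right)^2\mathrm{NC}_\star .
$$
2. *For every $\gamma>\gamma_\infty$,*
$$
\mathrm{Gap}(T_\gamma)\le\frac{4s^2}{1-s}\,\mathrm{NC}_\star .
$$
3. *For every $\varepsilon>0$, every minimizer $T$ of $\mathrm{AC}_\varepsilon$ over $\mathcal T$ satisfies*
$$
\mathrm{Gap}(T)\le3\gamma_\infty^2\varepsilon .
$$

All of these statements are invariant under the rescaling of $\delta$.

Theorem 3.1 of Lee et al. (2023) takes $B_1=I$ and $B_0=\sigma_wI$. It bounds the gap by $\sigma_w^2\big(\gamma_\infty^2/(\gamma^2-\gamma_\infty^2)\big)^2$ times a product of system constants. Part 1 replaces that product by $3\operatorname{tr}P_\star$, where $P_\star$ is the nominal Riccati solution. It also removes the controllability assumption and the extra threshold on $\gamma$. Poor controllability can enlarge our bound only through $\gamma_\infty$ and $\mathrm{NC}_\star$.

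The quantity $\gamma_\infty^2\varepsilon$ in part 3 is the optimal cost when the adversary acts alone. The nominal price of robustness is thus at most three times that cost, whatever the noise level.

**Remark 3.1.** The earlier bound contains factors that can be small, such as $\|A+B_2F_\star\|^2$, where $F_\star$ is the nominal gain. These factors can be retained. For $B_1=I$, Appendix A.2 shows that the matrix $M_\gamma$ of Lee et al. (2023, Lemma 2.1) satisfies

$$
P_\star\preceq M_\gamma\preceq P_\star/(1-s). \tag{5}
$$

One may then use $\|M_\gamma-P_\star\|\le\frac{s}{1-s}\|P_\star\|$ in place of their Riccati perturbation estimate.

### 3.2 Lower Bound

A scalar plant determines the worst-case order of the gap. The optimal constant comes from plants with a long input delay. Both constructions are given in Appendix A.3.

**Theorem 3.2.** *Consider state feedback plants with $B_0=B_1=I$, $(A,B_2)$ controllable, and $Q,R\succ0$.*

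1. *For each $s\in(0,1)$, the supremum of $\mathrm{Gap}(T_\gamma)/\mathrm{NC}_\star$ over these plants, at $\gamma=\gamma_\infty/\sqrt s$, is at least $s^2/(1-s^2)$.*
2. *The constant 3 in Theorem 3.1, part 3, cannot be replaced by a constant below 1.*
3. *The constant in $\mathrm{Gap}(T_\gamma)\le3D_\gamma$ cannot be replaced by a constant below 3.*

The worst-case relative gap therefore lies between $s^2/(1-s^2)$ and $4s^2/(1-s)$. The ratio of these bounds is $4(1+s)<8$ over the whole range of $\gamma$.

## 4 Performance-Robustness Tradeoff Bounds: Output Feedback and State Prediction

We now allow all three cases of Assumption 2.1. The optimal controller may no longer have a closed form, so we compare it with an explicit approximation. Define

$$
\begin{gathered}
\Phi=T_\star^*T_\star,\qquad \Delta_1=\Lambda^\top P_+\Phi,\\
T_1=-\Pi\big[T_\star(\Lambda\Delta_1+\Delta_1^*\Lambda^\top)\big],\qquad \Gamma=\|T_1\|_2^2 .
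\end{gathered} \tag{6}
$$

These quantities depend only on the nominal design and on $\Lambda$. To first order, $\gamma^{-2}\Delta_1$ is the adversary's response to the nominal controller, and $\gamma^{-2}T_1$ is the controller's response to that adversary.

### 4.1 Soft-Constrained Adversary

A direct expansion around $T_\star$ would require $\gamma>\|T_\star\Lambda\|_\infty$, and its constants would depend on the fragility of the nominal controller. We avoid this in two steps. First, we bound the high moments of $T_\star$ using only $\bar\gamma$ and $\mathrm{NC}_\star$. Second, we use these bounds to remove the peaks of the first-order controller and adversary at little cost. The result is an approximate saddle point whose error is uniform over plants. The proofs for this section are in Appendix B.

**Theorem 4.1.** *There is an absolute constant $C$ such that the following holds under Assumption 2.1. We have $\Gamma\le C\bar\gamma^4\mathrm{NC}_\star$. Let $\gamma>\bar\gamma$, $s=\bar\gamma^2/\gamma^2$ and $\tau\ge0$. If $T\in\mathcal T$ satisfies $J_\gamma(T)\le\inf_{\mathcal T}J_\gamma+\tau^2$, then*

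$$
\left|\sqrt{\mathrm{Gap}(T)}-\frac{\sqrt\Gamma}{\gamma^2}\right|
\le\left\|T-T_\star-\frac{T_1}{\gamma^2}\right\|_2
\le\frac{Cs^2}{1-s}\sqrt{\mathrm{NC}_\star}+2\tau .
$$

*In particular, every minimizer of $J_\gamma$ satisfies*

$$
\mathrm{Gap}(T)\le C\left(\frac{\bar\gamma^2}{\gamma^2-\bar\gamma^2}\right)^2\mathrm{NC}_\star .
$$

The upper and lower bounds have the same leading coefficient for each plant: along minimizers, $\gamma^4\,\mathrm{Gap}\to\Gamma$. The theorem also covers approximate minimizers, so it does not depend on the solvability of coupled Riccati equations. In prediction, it allows a vector state with perturbations of both the state and the measurement. Lee et al. (2023) treat either state perturbations alone or a scalar system.

Under state feedback, $\Gamma$ has a short gramian form. Put

$$
A_\star=A+B_2F_\star,\qquad X=\mathtt{dlyap}(A_\star,P_\star B_1B_1^\top P_\star),\qquad \Sigma=\mathtt{dlyap}(A_\star^\top,B_0B_0^\top).
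$$

Differentiating the Riccati equation at $\gamma^{-2}=0$ gives $M_\gamma=P_\star+\gamma^{-2}X+o(\gamma^{-2})$. Moreover, $F_\gamma-F_\star=-(R+B_2^\top M_\gamma B_2)^{-1}B_2^\top(M_\gamma-P_\star)A_\star$. The gap identity in equation (20) of Lee et al. (2023) then gives

$$
\Gamma=\operatorname{tr}\!\big(\Sigma A_\star^\top XB_2(R+B_2^\top P_\star B_2)^{-1}B_2^\top XA_\star\big).
$$

In general, $\bar\gamma$ cannot be replaced by the optimal $\mathcal H_\infty$ level of the adversary's channel alone. For a stable plant with $B_1=0$, that level is zero, because the zero controller rejects $\delta$ completely. Yet $J_\gamma(T_\star)=\infty$ when $\gamma<\|T_\star\Lambda\|_\infty$, so any minimizer then has a positive gap.

### 4.2 Hard-Constrained Adversary

Lee et al. (2023, footnote 1) conjecture that the hard- and soft-constrained tradeoffs depend on the system in similar ways. The next theorem gives a precise form of this statement. The leading term is that of Theorem 4.1, with $\gamma^{-2}$ replaced by $\sqrt\varepsilon/\|\Delta_1\|_2$.

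**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds under Assumption 2.1. Suppose that $\Delta_1\neq0$, and put $\chi=\|\Phi\|_2/\|\Delta_1\|_2$. Let $\varepsilon>0$ and $\tau\ge0$. If $T\in\mathcal T$ satisfies $\mathrm{AC}_\varepsilon(T)\le\inf_{\mathcal T}\mathrm{AC}_\varepsilon+\tau^2$, then*

$$
\sqrt{\mathrm{Gap}(T)}\le C\chi^2\bar\gamma\sqrt\varepsilon+2\tau,
\qquad
\left|\sqrt{\mathrm{Gap}(T)}-\frac{\sqrt{\varepsilon\Gamma}}{\|\Delta_1\|_2}\right|
\le\frac{C\chi^4\bar\gamma^3\varepsilon}{\|\Phi\|_2}+2\tau .
$$

Since $\Phi$ is Hermitian, $\|P_+\Phi\|_2^2\ge\frac12\|\Phi\|_2^2$. Hence $\chi\le\sqrt2\,\kappa$ whenever $\Lambda\Lambda^\top\succeq\kappa^{-2}I$. In particular, if the noise and the adversary share a channel, every minimizer satisfies

$$
\mathrm{Gap}(T)\le C\bar\gamma^2\varepsilon\qquad\text{for all }\varepsilon>0 .
$$

This extends Theorem 3.1, part 3, to output feedback and prediction, up to the value of the constant.

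## 5 Conclusion

For state feedback with a shared disturbance channel, we determined the worst-case relative price of robustness within a factor of 8 at every level $\gamma>\gamma_\infty$. We also bounded the price under a hard budget by $3\gamma_\infty^2\varepsilon$. For output feedback and prediction, we found the exact leading term and bounded the remainder uniformly over plants for $\gamma>\bar\gamma$.

Three questions remain open. The best constant in the hard-budget state feedback bound lies between 1 and 3. We have not determined the best dependence on $\chi$ in Theorem 4.2. Finally, when the channels differ, the soft-constrained problem can be feasible for $\gamma\le\bar\gamma$, a range that Theorem 4.1 does not cover.

## References

D. Bartl, S. Drapeau, J. Obłój, and J. Wiesel. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proc. R. Soc. A*, 477, 2021.

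T. Başar and P. Bernhard. *$H^\infty$-Optimal Control and Related Minimax Design Problems*. Birkhäuser, second edition, 1995.

J. Bourgain. New Banach space properties of the disc algebra and $H^\infty$. *Acta Math.*, 152, 1984.

J. Bourgain. Vector-valued singular integrals and the $H^1$–BMO duality. In *Probability Theory and Harmonic Analysis*. Dekker, 1986.

J. Doyle, K. Zhou, K. Glover, and B. Bodenheimer. Mixed $\mathcal H_2$ and $\mathcal H_\infty$ performance objectives II: Optimal control. *IEEE Trans. Automat. Control*, 39, 1994.

C. Foias and A. E. Frazho. Commutant lifting and simultaneous $H^\infty$ and $L^2$ suboptimization. *SIAM J. Math. Anal.*, 23, 1992.

C. Foias, A. E. Frazho, I. Gohberg, and M. A. Kaashoek. *Metric Constrained Interpolation, Commutant Lifting and Systems*. Birkhäuser, 1998.

D. Gramlich, S. Yan, C. W. Scherer, and C. Ebenbauer. Distributionally robust LMI synthesis for LTI systems. arXiv:2509.23493, 2025.

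Y. Jiang, W. W. Hager, and J. Li. The geometric mean decomposition. *Linear Algebra Appl.*, 396:373–384, 2005.

V. Kaftal, D. Larson, and G. Weiss. Quasitriangular subalgebras of semifinite von Neumann algebras are closed. *J. Funct. Anal.*, 107, 1992.

A. Karapetyan, A. Iannelli, and J. Lygeros. On the regret of $\mathcal H_\infty$ control. arXiv:2203.16237, 2022.

S. V. Kislyakov. Interpolation of $H^p$-spaces: some recent developments. *Israel Math. Conf. Proc.*, 13, 1999.

B. D. Lee, T. T. C. K. Zhang, H. Hassani, and N. Matni. Performance-robustness tradeoffs in adversarially robust linear-quadratic control. arXiv:2203.10763, 2022.

B. D. Lee, T. T. C. K. Zhang, H. Hassani, and N. Matni. Performance-robustness tradeoffs in adversarially robust control and estimation. arXiv:2305.16415, 2023.

V. Malik, T. Kargin, J. Hajar, and B. Hassibi. Optimal infinite-horizon mixed $H_2/H_\infty$ control. arXiv:2409.20020, 2024.

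H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. In *NeurIPS*, 2019.

A. Martin and G. Belgioioso. The price of distributional robustness in linear quadratic control. arXiv:2609.17113, 2026.

C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng. Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality. arXiv:2603.04843, 2026.

S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.*, 44, 1972.

G. Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations, I. *Pacific J. Math.*, 155, 1992.

G. Pisier and Q. Xu. Non-commutative $L^p$-spaces. In *Handbook of the Geometry of Banach Spaces*, volume 2. North-Holland, 2003.

M. Simchowitz and D. J. Foster. Naive exploration is optimal for online LQR. In *ICML*, 2020.

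B. Sz.-Nagy and C. Foias. *Harmonic Analysis of Operators on Hilbert Space*. North-Holland, 1970.

K. Zhou, J. C. Doyle, and K. Glover. *Robust and Optimal Control*. Prentice Hall, 1996.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

We use the geometric mean decomposition (Jiang et al., 2005). It states that any invertible matrix can be multiplied on the left and right by unitary matrices so that it becomes upper triangular with equal positive diagonal entries.

*Proof:* Scale $T$ so that $\gamma=1$, and let $m$ be its number of columns. Choose a spectral factor $H$ with

$$
H^*H=I-T^*T,
$$

such that $H$ and $H^{-1}$ are stable and rational. Write $H_0=H(0)$. Then $\|H\|_\infty\le1$ and $\|H_0\|\le1$.

The maximizer $\Delta$ is the unique solution of $\Delta=P_+(T^*TV)$, or equivalently of $P_+(H^*HV)=I$. This equation is solved by $V=H^{-1}H_0^{-*}$, which proves part 1.

For part 2, put

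$$
N=TH^{-1},\qquad \Psi=\|H^{-1}\|_2^2-\|H\|_2^2,\qquad \Psi_0=\Psi+4\log|\det H_0| .
$$

We will find a bounded anticausal $\hat Y$ such that

$$
\|N(H-\hat Y)\|_2^2\le\tfrac34\Psi_0, \tag{7}
$$

and then show that $\Psi_0\le\|T\Delta\|_2^2$. Part 2 follows with $Y=H_0^*\hat Y$.

*Step 1: a second factorization.* Choose $K$ with $K^*K=HH^*$, such that $K$ and $K^{-1}$ are stable and rational. Write $K_0=K(0)$. Then $\|K\|_2=\|H\|_2$. The outer functions $\det K$ and $\det H$ have the same modulus on the circle, so $|\det K_0|=|\det H_0|$.

For constant unitary matrices $O_1,O_2,O_3$, we may replace $(T,H,K)$ by $(TO_2,\,O_1HO_2,\,O_3KO_1^*)$. This preserves both factorizations, the value of $\Psi_0$, and the existence of a solution to (7).

Choose $O_1$ and $O_3$ so that $K_0$ is upper triangular with every diagonal entry equal to $e^{-\beta}$. Then choose $O_2$ so that $H_0$ is upper triangular with positive diagonal entries $e^{-\alpha_i}$. We have $\alpha_i\ge0$ and $\sum_i\alpha_i=m\beta$. Set

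$$
\Psi_1=\Psi-4m\sinh\beta\le\Psi-4m\beta=\Psi_0 .
$$

*Step 2: three distances.* Since $N^*N=H^{-*}H^{-1}-I$, every $X$ satisfies

$$
\|NX\|_2^2=\|H^{-1}X\|_2^2-\|X\|_2^2 .
$$

The function $\Omega=H^{-1}K^*$ is unitary on the circle, and $H^{-*}\Omega=K^{-1}$. We use these facts to compute the distances between $NH$, $N$ and $NK^*$.

First, by convexity of $\sinh$ on $[0,\infty)$,

$$
\|N(H-I)\|_2^2=\|I-H^{-1}\|_2^2-\|H-I\|_2^2=\Psi-4\sum_i\sinh\alpha_i\le\Psi_1 .
$$

Second,

$$
\|N(I-K^*)\|_2^2=\|H^{-1}-\Omega\|_2^2-\|I-K\|_2^2=\Psi-2\operatorname{tr}(K_0^{-1}-K_0)=\Psi_1 .
$$

Third,

$$
\begin{aligned}
\|N(H-K^*)\|_2^2&=\|I-\Omega\|_2^2-\|H-K^*\|_2^2\\
&=2m-2\langle K,H^{-1}\rangle-2\|H\|_2^2+2\operatorname{tr}(K_0H_0)\\
&=\Psi+2m-\|K+H^{-1}\|_2^2+2\operatorname{tr}(K_0H_0).
\end{aligned}
$$

Bound $\|K+H^{-1}\|_2^2$ below by the squared diagonal entries of its constant term. Jensen's inequality then gives

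$$
\begin{aligned}
\|N(H-K^*)\|_2^2
&\le\Psi+2m-\sum_i\big(e^{-2\beta}+e^{2\alpha_i}+4e^{-\beta}\sinh\alpha_i\big)\\
&\le\Psi-2m\sinh2\beta\le\Psi_1 .
\end{aligned}
$$

Take $\hat Y=(I+K^*)/2$. By the parallelogram identity,

$$
\|N(H-\hat Y)\|_2^2=\tfrac12\|N(H-I)\|_2^2+\tfrac12\|N(H-K^*)\|_2^2-\tfrac14\|N(I-K^*)\|_2^2\le\tfrac34\Psi_1 .
$$

This proves (7).

*Step 3: comparison with $\|T\Delta\|_2^2$.* Return to the original $T$, and normalize $H$ so that $G:=H_0^{-1}$ is positive definite. Then $G\succeq I$ and $T\Delta=N(G-H)$. With $\Sigma=\int N^*N$, we have

$$
\Sigma\succeq G^2-I,\qquad \int N^*NH=G-G^{-1},\qquad \Psi=\operatorname{tr}\Sigma+\|T\|_2^2 .
$$

Expanding $\|N(G-H)\|_2^2$ gives

$$
\begin{aligned}
\|T\Delta\|_2^2-\Psi&=\operatorname{tr}\big[(G^2-I)\Sigma\big]-2\operatorname{tr}(G^2-I)\\
&\ge\operatorname{tr}\big[(G^2-I)^2-2(G^2-I)\big]\ge-2\log\det G^2 .
\end{aligned}
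$$

The last step uses $\log(1+y)\ge y-y^2/2$ for $y\ge0$. Hence $\|T\Delta\|_2^2\ge\Psi_0$. ∎

### A.2 Proof of Theorem 3.1

*Proof:* Define an operator on $\mathcal H_2$ by $\mathcal AX=(I-\Pi)(T_\star X)$, and let $S=\mathcal A^*\mathcal A$. For every $T\in\mathcal T$, we also have $\mathcal AX=(I-\Pi)(TX)$. It follows that $0\preceq S\preceq\gamma_\infty^2$.

Let $V=I+\Delta_\gamma$. By (3), $\mathcal AV=T_\gamma V$. For causal $X$, Lemma 3.1 gives

$$
\langle X,SV\rangle=\langle T_\gamma X,T_\gamma V\rangle=\gamma^2\langle X,\Delta_\gamma\rangle .
$$

Thus $\Delta_\gamma=\theta SV$ and $V=(1-\theta S)^{-1}I$.

Let $\mu$ be the spectral measure of $S$ at the constant function $I$. It is supported in $[0,\gamma_\infty^2]$, and

$$
\begin{aligned}
\mathrm{NC}_\star&=\int\lambda\,d\mu,&
J_\gamma(T_\gamma)&=\int\frac{\lambda}{1-\theta\lambda}\,d\mu,\\
\varepsilon_\gamma&=\int\frac{\theta^2\lambda^2}{(1-\theta\lambda)^2}\,d\mu,&
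D_\gamma&=\int\frac{\theta^2\lambda^3}{(1-\theta\lambda)^2}\,d\mu .
\end{aligned} \tag{8}
$$

*Part 1.* Section 3.1 proved that $\mathrm{Gap}(T_\gamma)\le3D_\gamma$. The identity for $D_\gamma$ and the remaining inequalities follow by comparing the integrands in (8).

*Part 2.* If $s\le1/4$, use part 1 and $3/(1-s)\le4$. If $s\ge1/4$, then (8) gives

$$
\mathrm{Gap}(T_\gamma)\le J_\gamma(T_\gamma)-\mathrm{NC}_\star\le\frac{s}{1-s}\mathrm{NC}_\star\le\frac{4s^2}{1-s}\mathrm{NC}_\star .
$$

*Part 3.* Take $\gamma>\gamma_\infty$ with $\varepsilon_\gamma\le\varepsilon$, and any $T\in\mathcal T$. Every $g$ with $J_g(T)<\infty$ satisfies $g\ge\gamma_\infty$. Testing $J_g(T)$ with $\Delta_\gamma$ therefore gives

$$
\mathrm{AC}_\varepsilon(T)\ge\|TV\|_2^2+\gamma_\infty^2(\varepsilon-\varepsilon_\gamma).
$$

By (3) and $\|V^{-1}\|_\infty\le1$,

$$
\|TV\|_2^2=\|T_\gamma V\|_2^2+\|(T-T_\gamma)V\|_2^2\ge\|T_\gamma V\|_2^2+\|T-T_\gamma\|_2^2 .
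$$

Also, $\mathrm{AC}_\varepsilon(T_\gamma)\le\|T_\gamma V\|_2^2+\gamma^2(\varepsilon-\varepsilon_\gamma)$. Hence

$$
\mathrm{AC}_\varepsilon(T)-\mathrm{AC}_\varepsilon(T_\gamma)\ge\|T-T_\gamma\|_2^2-(\gamma^2-\gamma_\infty^2)(\varepsilon-\varepsilon_\gamma). \tag{9}
$$

By (8), $\varepsilon_\gamma$ is continuous in $\gamma$ and tends to zero as $\gamma\to\infty$. If $\varepsilon_\gamma=\varepsilon$ for some $\gamma>\gamma_\infty$, then (9) shows that $T_\gamma$ is the unique minimizer, and part 1 applies.

Otherwise, $\varepsilon_\gamma<\varepsilon$ for all $\gamma>\gamma_\infty$. For any minimizer $T$, (9) then gives $\|T-T_\gamma\|_2\to0$ as $\gamma\downarrow\gamma_\infty$. The bound $\mathrm{Gap}(T_\gamma)\le3\gamma_\infty^2\varepsilon$ passes to the limit. ∎

To obtain (5), construct $S$ for $B_0=B_1=I$. For any other invertible noise matrix $B_0$, the optimal adversary against $F_\gamma$ is $\Delta_\gamma B_0$. By Lemma 2.1 of Lee et al. (2023), the resulting cost is $\operatorname{tr}(M_\gamma B_0B_0^\top)$. Since $S$ acts column by column,

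$$
\operatorname{tr}(M_\gamma B_0B_0^\top)=\langle B_0,S(1-\theta S)^{-1}B_0\rangle,
\qquad \operatorname{tr}(P_\star B_0B_0^\top)=\langle B_0,SB_0\rangle .
$$

As $B_0$ is arbitrary, (5) follows.

### A.3 Proof of Theorem 3.2

*Proof of parts 1 and 2:* Take the scalar plant with $A=a>1$, $B_0=B_1=B_2=R=1$ and $Q=q>0$. In terms of $M=M_\gamma$, the Riccati equation and the gain are

$$
\frac{M}{1+\theta M}=q+\frac{a^2M}{1+M},\qquad F_\gamma=-\frac{aM}{1+M}.
$$

The first equation is equivalent to

$$
\big(1-\theta(q+a^2)\big)M^2+(1-q-a^2-\theta q)M-q=0 .
$$

It has a positive root exactly when $\theta(q+a^2)<1$. Thus $\gamma_\infty^2=q+a^2$.

Let $q\downarrow0$ with $s$ fixed. Then $M\to(a^2-1)/(1-s)$ and $F_\gamma\to-a(a^2-1)/(a^2-s)$. Consequently,

$$
\|T_\gamma\|_2^2=\frac{q+F_\gamma^2}{1-(a+F_\gamma)^2}\to\frac{a^2(a^2-1)}{a^2-s^2},
\qquad \mathrm{NC}_\star\to a^2-1 .
$$

The relative gap tends to $s^2/(a^2-s^2)$. Letting $a\downarrow1$ proves part 1.

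By (9), $T_\gamma$ minimizes $\mathrm{AC}_\varepsilon$ for $\varepsilon=\varepsilon_\gamma$. By Theorem 3.1, $\gamma_\infty^2\varepsilon_\gamma\le s^2\mathrm{NC}_\star/(1-s)^2$. The supremum of $\mathrm{Gap}(T_\gamma)/(\gamma_\infty^2\varepsilon_\gamma)$ is therefore at least $(1-s)^2/(1-s^2)$. Letting $s\downarrow0$ proves part 2. ∎

*Proof of part 3:* Fix a plant and let $\gamma\to\infty$. By (5), $F_\gamma\to F_\star$, so $T_\gamma\to T_\star$ uniformly. Also, $\gamma^2\Delta_\gamma\to SI=P_+\Phi$ in $\mathcal H_2$, where $\Phi=T_\star^*T_\star$. By (3) and (4),

$$
\frac{\mathrm{Gap}(T_\gamma)}{\mathrm{Gap}(T_\gamma)+D_\gamma}\to
\varrho:=\frac{\|\Pi(T_\star P_+\Phi)\|_2^2}{\|T_\star P_+\Phi\|_2^2}.
$$

It suffices to find plants for which $\varrho$ approaches $3/4$.

*Step 1: reduction to a scalar function.* Given a nonzero $h\in\mathbb R^k$, let $A$ be the upper shift matrix and $B_2=e_k$. For $\eta>0$, set

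$$
Q=e_1e_1^\top+\eta I,\qquad R=\eta,\qquad B_0=B_1=(hh^\top+\eta I)^{1/2}.
$$

A change of state coordinates makes $B_0=B_1=I$ without changing $\mathcal T$. The plant then belongs to the required class.

At $\eta=0$, the nominal Riccati equation has the stabilizing solution $P_\star=I$, with $F_\star=0$ and $R+B_2^\top P_\star B_2=1$. By the implicit function theorem, $T_\star$ and $U$ converge uniformly as $\eta\downarrow0$. Up to constant unit vectors, their limits are $\sum_{j=1}^kh_j\zeta^j$ and $\zeta^{k+1}$. Hence $\varrho$ tends to

$$
\varrho(g):=\frac{\|P_+(g\,P_+|g|^2)\|_2^2}{\|g\,P_+|g|^2\|_2^2},
\qquad g=\sum_{j=1}^kh_j\zeta^{j-k-1}.
$$

Here $g$ can be any nonzero strictly anticausal polynomial with real coefficients. By uniform approximation, it suffices to consider

$$
g=\bar\zeta(1-r\bar\zeta)^{-1/6},\qquad r\uparrow1 .
$$

*Step 2: evaluation of the limit.* Write $1-r\zeta=\rho e^{i\vartheta}$ with $|\vartheta|<\pi/2$. Put $\ell=\int\rho^{-1}$, so that $\ell\to\infty$.

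For fixed $n$, the integral of $\rho^{-1}$ outside the set $\{n(1-r)\le|\arg\zeta|\le1/n\}$ stays bounded. On this set, $|\vartheta|=\pi/2-O(1/n)$. By symmetry, every continuous function $\psi$ therefore satisfies

$$
\frac1\ell\int\frac{\psi(\zeta,\vartheta)}{\rho}\to\frac{\psi(1,\pi/2)+\psi(1,-\pi/2)}2 . \tag{10}
$$

Let $v=(1-r\zeta)^{-1/3}/\sqrt3$. Then

$$
|g|^2-v-\bar v=\rho^{-1/3}\Big(1-\tfrac2{\sqrt3}\cos(\vartheta/3)\Big).
$$

By (10), this function has $L^3$ norm $o(\ell^{1/3})$. The projection $P_+$ is bounded on $L^3$, and $P_+(v+\bar v)=v+1/\sqrt3$. Thus $\|P_+|g|^2-v\|_3=o(\ell^{1/3})$. Since $\|g\|_6=\ell^{1/6}$, Hölder's inequality gives

$$
\|gP_+|g|^2-gv\|_2=o(\ell^{1/2}).
$$

Now $gv=\bar\zeta\rho^{-1/2}e^{-i\vartheta/6}/\sqrt3$, so $\|gv\|_2^2=\ell/3$. The causal function $\xi=(1-r\zeta)^{-1/2}$ has $\|\xi\|_2^2=\ell$. By (10),

$$
\langle \xi,gv\rangle=\frac{\ell}{\sqrt3}\big(\cos(\pi/6)+o(1)\big)=\frac\ell2+o(\ell).
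$$

Hence $\|P_+(gv)\|_2^2\ge\ell/4-o(\ell)$, and $\liminf_{r\uparrow1}\varrho(g)\ge3/4$. ∎

## B Proofs for Section 4

Theorems 4.1 and 4.2 are invariant under scaling of $z$, so we take $\bar\gamma=1$. Put

$$
\phi=\|\Phi\|_2=\|T_\star\|_4^2 .
$$

We use the matrix version of the M. Riesz theorem (Bourgain, 1986; Pisier and Xu, 2003). For $1<p<\infty$, it states that $\|P_+X\|_p\le c_p\|X\|_p$, with $c_p$ independent of the dimensions of $X$.

Write $X=\mathcal O_4(\alpha)$ if

$$
\|X\|_p\le C_p\,\alpha\,\phi^{2/p}\qquad\text{for }p=4,8,16,\dots,
$$

with constants independent of the plant and of all parameters other than $p$. Write $X=\mathcal O(\alpha)$ if the same bound also holds for $p=2$. We use two rules.

- Both classes are preserved by adjoints, by $P_+$ and $\Pi$, and by multiplication by functions whose supremum norm is bounded by an absolute constant.
- The product of an $\mathcal O_4(\alpha)$ function and an $\mathcal O_4(\beta)$ function is $\mathcal O(\alpha\beta)$. This follows from $\|XY\|_p\le\|X\|_{2p}\|Y\|_{2p}$.

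### B.1 Moments of the Nominal Closed Loop

Choose $T_\infty\in\mathcal T$ with $\|T_\infty\|_\infty\le2$, and define

$$
E_\star=U^*T_\star W^*,\qquad E_\infty=U^*T_\infty W^*,\qquad
T_\perp=T_\star-UE_\star W=T_\infty-UE_\infty W .
$$

Then $E_\star$ is strictly anticausal and $E_\infty-E_\star\in\mathcal{RH}_\infty$. Also, $\|E_\infty\|_\infty\le2$ and $\|T_\perp\|_\infty\le4$.

**Lemma B.1.** *We have $\phi\le C\sqrt{\mathrm{NC}_\star}$, and both $T_\star$ and $E_\star$ are $\mathcal O_4(1)$.*

*Proof:* The product $(E_\infty-E_\star)^*E_\star$ is strictly anticausal. Therefore

$$
X:=P_+(E_\star^*E_\star)=P_+(E_\infty^*E_\star).
$$

Since $E_\star^*E_\star=X+X^*-\int X$, we have for $p\ge2$

$$
\|E_\star\|_{2p}^2\le3\|X\|_p\le6c_p\|E_\star\|_p\le6c_p\|T_\star\|_p .
$$

In addition, $\|T_\perp\|_{2p}^2\le\|T_\perp\|_\infty\|T_\perp\|_p\le8\|T_\star\|_p$. Thus

$$
\|T_\star\|_{2p}^2\le(16+12c_p)\|T_\star\|_p .
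$$

Taking $p=2$ gives the bound on $\phi$. Induction from $\|T_\star\|_4=\phi^{1/2}$ gives $T_\star=\mathcal O_4(1)$, and hence $E_\star=\mathcal O_4(1)$. ∎

By (6), $\Delta_1$ and $T_1$ are $\mathcal O(1)$. In particular,

$$
\sqrt\Gamma\le C\phi\le C\sqrt{\mathrm{NC}_\star}. \tag{11}
$$

**Lemma B.2.** *Let $X=\mathcal O_4(1)$ be real-rational, let $\lambda>0$, and let $j\in\{1,2\}$. There is $\Theta\in\mathcal{RH}_\infty$ such that*

$$
\|\Theta\|_\infty\le1,\qquad\|\Theta X\|_\infty\le\lambda,\qquad I-\Theta=\mathcal O(\lambda^{-2j}).
$$

*Proof:* Put $\Omega=(XX^*)^j$, $M=2P_+\Omega-\int\Omega$ and $c=\lambda^{-2j}$. Then $M\in\mathcal{RH}_\infty$, $M=\mathcal O(1)$, and $M+M^*=2\Omega\succeq0$ on the circle. By the Poisson formula, the Hermitian part of $M$ is positive semidefinite on the closed disc. Hence $\Theta=(I+cM)^{-1}$ belongs to $\mathcal{RH}_\infty$.

On the circle,

$$
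(I+cM)(I+cM)^*\succeq I+2(\lambda^{-2}XX^*)^j .
$$

The right side dominates both $I$ and $\lambda^{-2}XX^*$, which gives the two norm bounds. Finally, $I-\Theta=c\,\Theta M=\mathcal O(c)$. ∎

Suppose now that $Z\in\mathcal{RH}_\infty$ is $\mathcal O_4(1)$. Apply Lemma B.2 to $X=E_\star+Z$ with $j=2$, and define the truncated closed loop

$$
T[Z,\lambda]=T_\perp+U\big(\Theta X+(I-\Theta)E_\infty\big)W .
$$

The expression in parentheses equals $E_\star+\Theta Z+(I-\Theta)(E_\infty-E_\star)$. Hence $T[Z,\lambda]\in\mathcal T$. Moreover,

$$
\begin{gathered}
\|T[Z,\lambda]\|_\infty\le8+\lambda,\\
T[Z,\lambda]-T_\star-UZW=U(I-\Theta)(E_\infty-X)W=\mathcal O(\lambda^{-4}).
\end{gathered} \tag{12}
$$

### B.2 An Approximate Saddle Point

**Lemma B.3.** *There is an absolute constant $C_1$ with the following property. For $\gamma\ge32$ and $\theta=\gamma^{-2}$, there are $T'\in\mathcal T$ and $\Delta'\in\mathcal{RH}_\infty$ such that:*

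1. *$\|\Delta'\|_2$ is continuous in $\theta$, and $\|\Delta'-\theta\Delta_1\|_2\le C_1\theta^2\phi$.*
2. *Every $T\in\mathcal T$ with $f_\gamma(T,\Delta')\le J_\gamma(T')+\tau^2$ satisfies*
$$
\|T-T_\star-\theta T_1\|_2\le C\theta^2\phi+2\tau .
$$

*Proof:* Write $T_1=UZ_1W$, where $Z_1\in\mathcal{RH}_\infty$ is $\mathcal O(1)$. Take $T'=T[\theta Z_1,\gamma/4]$. By (12),

$$
\|T'\|_\infty\le\gamma/2,\qquad T'=T_\star+\theta T_1+\mathcal O(\theta^2).
$$

Next, define

$$
\Delta_2=\Lambda^\top P_+\big(T_\star^*T_1+T_1^*T_\star+\Phi\Lambda\Delta_1\big)=\mathcal O(1).
$$

Apply Lemma B.2 to $X=\Delta_1+\theta\Delta_2$ with $j=1$ and $\lambda=\gamma^2/2$. Set $\Delta'=\theta\,\Theta X$. Then

$$
\|\Delta'\|_\infty\le\tfrac12,\qquad\Delta'=\theta\Delta_1+\theta^2\Delta_2+\mathcal O(\theta^3).
$$

The explicit formula for $\Theta$ is continuous in $\theta$. This proves part 1.

Put $V'=I+\Lambda\Delta'$, and consider the residuals

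$$
r_1=\Pi(T'V'V'^*),\qquad r_2=\Lambda^\top P_+(T'^*T'V')-\gamma^2\Delta' .
$$

Expanding the products gives

$$
\begin{aligned}
T'V'V'^*&=T_\star+\theta T_1+\theta T_\star(\Lambda\Delta_1+\Delta_1^*\Lambda^\top)+\mathcal O(\theta^2),\\
\Lambda^\top P_+(T'^*T'V')&=\Delta_1+\theta\Delta_2+\mathcal O(\theta^2).
\end{aligned}
$$

By $\Pi T_\star=0$ and (6), the terms of order $1$ and $\theta$ cancel in both residuals. Hence $\|r_1\|_2+\|r_2\|_2\le C\theta^2\phi$.

For causal $\Xi$, the bound $\|T'\|_\infty\le\gamma/2$ gives

$$
f_\gamma(T',\Delta'+\Xi)\le f_\gamma(T',\Delta')+2\langle\Xi,r_2\rangle-\tfrac34\gamma^2\|\Xi\|_2^2 .
$$

Therefore $J_\gamma(T')\le f_\gamma(T',\Delta')+\|r_2\|_2^2$.

For $T\in\mathcal T$, put $x=\|T-T'\|_2$. Since $\|\Lambda\Delta'\|_\infty\le1/2$,

$$
\begin{aligned}
f_\gamma(T,\Delta')&=f_\gamma(T',\Delta')+2\langle T-T',r_1\rangle+\|(T-T')V'\|_2^2\\
&\ge f_\gamma(T',\Delta')-2x\|r_1\|_2+x^2/4 .
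\end{aligned}
$$

Under the hypothesis of part 2, it follows that $x^2/4-2x\|r_1\|_2\le\|r_2\|_2^2+\tau^2$. Thus

$$
x\le8\|r_1\|_2+2\|r_2\|_2+2\tau .
$$

Together with the expansion of $T'$, this proves part 2. ∎

### B.3 Proof of Theorem 4.1

For moderate $\gamma$, we use the simultaneous approximation estimate of Kaftal et al. (1992) and Foias and Frazho (1992). We derive the form we need from the commutant lifting theorem (Sz.-Nagy and Foias, 1970), which states the following.

Let $\mathcal S$ be an isometry and $\mathcal R$ a contraction. Let $\mathcal U$ be an isometric lifting of $\mathcal R$, meaning that $P\mathcal U=\mathcal RP$, where $P$ projects onto the space of $\mathcal R$. If $\mathcal A\mathcal S=\mathcal R\mathcal A$, then there is an operator $\mathcal B$ with $\mathcal B\mathcal S=\mathcal U\mathcal B$, $P\mathcal B=\mathcal A$ and $\|\mathcal B\|=\|\mathcal A\|$.

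**Lemma B.4.** *For $\gamma>1$ and $s=\gamma^{-2}$, we have $\inf_{\mathcal T}J_\gamma\le4\,\mathrm{NC}_\star/(1-s)^2$.*

*Proof:* We work with vector-valued functions. Let

$$
\mathcal E=\{f\in L^2:Wf\in\mathcal H_2\}=W^*\mathcal H_2\oplus\ker W ,
$$

and let $P$ project onto $L^2\ominus U\mathcal H_2$. On $\mathcal E$, the operator $\mathcal Af=P(Tf)$ is the same for every $T\in\mathcal T$. Hence $\|\mathcal A\|\le1$, and $\mathcal A\zeta=(P\zeta)\mathcal A$.

Put $g=\sqrt\gamma>1$ and $\mathcal D=(g^2-\mathcal A^*\mathcal A)^{1/2}$. Let $\mathcal C$ be $\mathcal D$ followed by the projection onto $(\mathcal D\zeta\mathcal E)^\perp$. Then $\mathcal C\zeta=0$, and the operator $f\mapsto(\mathcal Af,\mathcal Cf)$ has norm at most $g$. It intertwines $\zeta$ with $(P\zeta)\oplus0$.

Lift the first summand to the bilateral shift and the second to a unilateral shift. The first component of the lifted operator is a map $\mathcal B:\mathcal E\to L^2$ with

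$$
\mathcal B\zeta=\zeta\mathcal B,\qquad P\mathcal B=\mathcal A,\qquad
\|\mathcal Bf\|^2+\|\mathcal Cf\|^2\le g^2\|f\|^2 .
$$

The operator $\mathcal B-T_\star$ maps into $U\mathcal H_2$ and commutes with $\zeta$. It vanishes on $\ker W$, because $\ker W=\zeta^k\ker W$ for every $k$. Thus $\mathcal B$ is multiplication by $T=T_\star+UZW$ for some $Z\in\mathcal H_\infty$. Since $\bigcup_k\zeta^{-k}\mathcal E$ is dense in $L^2$, we have $\|T\|_\infty\le g$.

Each column $e$ of $W^*$ is a unit vector orthogonal to $\zeta\mathcal E$. Therefore $\mathcal D^{-1}e\perp\mathcal D\zeta\mathcal E$, and

$$
\|\mathcal Ce\|^2\ge\frac1{\|\mathcal D^{-1}e\|^2}
\ge\frac{g^2}{1+\|\mathcal Ae\|^2/(g^2-1)}
\ge g^2-\frac{\|\mathcal Ae\|^2}{1-g^{-2}} .
$$

It follows that $\|Te\|_2^2\le\|T_\star e\|_2^2/(1-g^{-2})$. Since $T(I-W^*W)=T_\star(I-W^*W)$, we obtain

$$
\|T\|_2^2\le\frac{\mathrm{NC}_\star}{1-g^{-2}} .
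$$

Taking the real parts of the coefficients of $Z$ preserves both norm bounds. Replacing $Z$ by its Fejér means gives elements of $\mathcal T$ that satisfy both bounds in the limit, because $T_\star$, $U$ and $W$ are continuous.

Finally, if $\|T\|_\infty<\gamma$, then

$$
J_\gamma(T)\le\sup_{x\ge0}\big\{(\|T\|_2+\|T\|_\infty x)^2-\gamma^2x^2\big\}
=\frac{\|T\|_2^2}{1-\|T\|_\infty^2/\gamma^2}.
$$

Hence $\inf_{\mathcal T}J_\gamma\le\mathrm{NC}_\star/(1-\sqrt s)^2\le4\,\mathrm{NC}_\star/(1-s)^2$. ∎

*Proof of Theorem 4.1:* The bound on $\Gamma$ is (11). The first displayed inequality follows from (1) and the triangle inequality. For the second, recall that $s=\theta$ in our normalization.

If $\gamma\ge32$, then

$$
f_\gamma(T,\Delta')\le J_\gamma(T)\le J_\gamma(T')+\tau^2 .
$$

Lemmas B.3 and B.1 give the claim.

If $1<\gamma<32$, Lemma B.4 gives

$$
\|T-T_\star\|_2\le\sqrt{J_\gamma(T)}\le\frac{2\sqrt{\mathrm{NC}_\star}}{1-s}+\tau .
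$$

Together with (11) and $s>1/1024$, this again gives the claim. The last assertion follows by setting $\tau=0$ and using (11). ∎

### B.4 Proof of Theorem 4.2

*Proof:* Put

$$
d=\|\Delta_1\|_2,\qquad\theta_\varepsilon=\sqrt\varepsilon/d,\qquad\eta=\chi\theta_\varepsilon .
$$

Since $d\le\phi$, we have $\chi\ge1$ and $\theta_\varepsilon\le\eta$. Moreover, $\eta\phi=\chi^2\sqrt\varepsilon$ and $\eta^2\phi=\chi^4\varepsilon/\phi$. It therefore suffices to prove

$$
\|T-T_\star\|_2\le C\eta\phi+2\tau,\qquad
\|T-T_\star-\theta_\varepsilon T_1\|_2\le C\eta^2\phi+2\tau. \tag{13}
$$

Let $\eta_0=\min\{1/2048,\,1/(4C_1)\}$.

*Small budgets: $\eta\le\eta_0$.* By Lemma B.3, for $0<\theta\le2\theta_\varepsilon$,

$$
\big|\|\Delta'\|_2-\theta d\big|\le C_1\theta^2\phi .
$$

Thus $\|\Delta'\|_2\to0$ as $\theta\to0$. At $\theta=2\theta_\varepsilon$, it is at least $(2-4C_1\eta)\sqrt\varepsilon\ge\sqrt\varepsilon$. By continuity, there is $\theta\in(0,2\theta_\varepsilon]$ with $\|\Delta'\|_2^2=\varepsilon$. This value satisfies

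$$
|\theta-\theta_\varepsilon|\le C_1\chi\theta^2\le4C_1\eta^2 .
$$

With $\gamma=\theta^{-1/2}$, (2) gives

$$
f_\gamma(T,\Delta')+\gamma^2\varepsilon\le\mathrm{AC}_\varepsilon(T)
\le\mathrm{AC}_\varepsilon(T')+\tau^2\le J_\gamma(T')+\gamma^2\varepsilon+\tau^2 .
$$

Lemma B.3 and (11) now give the second inequality in (13). The first follows from it, using (11) and $\eta\le1$.

*Large budgets: $\eta>\eta_0$.* Take $T''=T[0,2]$. By (12), $\|T''\|_\infty\le10$ and $T''-T_\star=\mathcal O(1)$. Hence

$$
\|T''\|_2^2\le\mathrm{NC}_\star+C\phi^2,\qquad\|T''^*T''\|_2\le C\phi .
$$

For $\gamma^2=200$ and any causal $\Delta$,

$$
f_\gamma(T'',\Delta)\le\|T''\|_2^2+2\|T''^*T''\|_2\|\Delta\|_2-100\|\Delta\|_2^2\le\mathrm{NC}_\star+C\phi^2 .
$$

Using (2) with $\Delta=0$, we obtain

$$
\mathrm{Gap}(T)\le\mathrm{AC}_\varepsilon(T'')+\tau^2-\mathrm{NC}_\star\le C\phi^2+200\varepsilon+\tau^2 .
$$

Since $\varepsilon\le\eta^2\phi^2$ and $\eta>\eta_0$, this proves the first inequality in (13). The second follows from the first, using $\theta_\varepsilon\|T_1\|_2\le C\eta\phi$ and $\eta\le\eta^2/\eta_0$. ∎
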